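# Predicting from a Few Averages of the Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weighted Average Algorithm of Kivinen and Warmuth reads one linear combination of the predictions of $n$ experts and loses at most $\widetilde c_L\ln n$ more than the best expert. Vovk's Aggregating Algorithm reads all $n$ predictions and achieves a smaller constant $c_L$. We ask what can be achieved with $m$ linear combinations per trial, chosen and processed in any way. For deterministic algorithms the optimal additional loss is $\widetilde c_L\ln(n/m)+c_L\ln m$, exactly when $m$ divides $n$ and up to rounding otherwise. In particular, no weight update can improve the bound of the Weighted Average Algorithm. Against convex combinations of the experts the trade-off is linear in $m$: for the square loss and $\ell$ trials the optimum is $(n-m+(m-1)/4+o(1))\ln\ell$. Randomization removes both trade-offs. For the square loss, a constant number of random queries gives Vovk's bound exactly, and two give the optimal leading term against convex combinations.

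## 1 Introduction

In on-line prediction with expert advice, a learner goes through a sequence of trials. In trial $t$ each of $n\ge2$ experts makes a prediction $x_{t,i}\in[0,1]$, the learner makes a prediction $\widehat y_t\in[0,1]$, and an outcome $y_t\in[0,1]$ is announced. The learner is charged $L(y_t,\widehat y_t)$, where $L$ is a loss function, and the experts are charged in the same way. Nothing is assumed about the sequence $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$. We write $\mathrm{Loss}_A(S)$ for the total loss of an algorithm $A$ and $\mathrm{Loss}_i(S)$ for that of expert $i$. The aim is to keep the *additional loss* $\mathrm{Loss}_A(S)-\min_i\mathrm{Loss}_i(S)$ small.

Vovk's Aggregating Algorithm (AA) [Vov90] guarantees

$$\mathrm{Loss}_{\rm AA}(S)\le\min_i\mathrm{Loss}_i(S)+c_L\ln n .\tag{1}$$

Kivinen and Warmuth [KW99] kept Vovk's weight update but predicted with the weighted average of the experts. Their Weighted Average Algorithm (WAA) guarantees

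$$\mathrm{Loss}_{\rm WAA}(S)\le\min_i\mathrm{Loss}_i(S)+\widetilde c_L\ln n .\tag{2}$$

In current terminology, $1/c_L$ is the mixability constant of $L$ and $1/\widetilde c_L$ is its exp-concavity constant. For the square loss, $c_L=1/2$ and $\widetilde c_L=2$.

Haussler et al. [HKW98] showed that (1) is asymptotically optimal, and Watkins showed that it is optimal for every $n$ (see [Vov99, Theorem 8] and [Vov07, Appendix]). These results do not say whether the larger constant in (2) is caused by averaging or by an update that was designed for a different prediction rule.

The two algorithms differ in the information they use. At the moment of prediction, the WAA needs one linear function of $\boldsymbol x_t$, whereas the AA uses $n$. This matters when, for example, the experts are linear predictors of a common signal, since a linear combination of them is then a single predictor that can be prepared before the signal arrives. So we ask: *how many averages does it take to match the Aggregating Algorithm, and how much is each of them worth?*

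We allow the learner $m$ linear queries to $\boldsymbol x_t$ before it predicts, and restrict it in no other way. Our main result is that the best additional loss a deterministic learner can guarantee is

$$\widetilde c_L\ln\frac nm+c_L\ln m\tag{3}$$

whenever $m$ divides $n$. No differentiability or convexity of $L$ is needed. The case $m=n$ is Watkins's theorem. The case $m=1$ shows that the WAA is exactly minimax among all deterministic algorithms that read one average.

We then compare the learner with the best convex combination of the experts under the square loss. In on-line regression there is a familiar factor of four between the bound for clipped ridge regression and the bound for the forecaster of Vovk [Vov01] and Azoury and Warmuth [AW01]. We determine the optimal leading term for every $m$. It shows that this factor is unavoidable for a learner that commits to a weight vector before seeing the instance.

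Finally, we show that these costs are due to determinism. For a class of losses that includes the square loss, the weighted average and a constant number of randomly drawn experts suffice for (1) in expectation, with the same constant $c_L$.

The closest earlier separation of this kind is for logistic regression. There, learners that commit to a weight vector [HKL14] are much worse than unrestricted ones [FKL+18]. Those results concern orders of magnitude for one loss function. In prediction with limited advice [SBCA14, SB23] the learner consults a few individual experts, and its feedback is limited too. Saad and Blanchard [SB23] show that averaging two random experts gives additional loss $O(\ln n)$ for bounded exp-concave losses under full feedback, but they do not obtain the optimal constant. To our knowledge, linear queries have not been studied in this setting, and (3) is new for every $m<n$ when $c_L<\widetilde c_L$.

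Sect. 2 defines the model and the algorithm. The main theorem is stated in Sect. 3, and its lower bound is proved in Sect. 4. Sect. 5 treats convex combinations, Sect. 6 randomized queries, and Sect. 7 vector-valued predictions.

## 2 The Setting and the Algorithm

An *$m$-query algorithm* acts as follows in trial $t$. It chooses vectors $\boldsymbol a_1,\dots,\boldsymbol a_m\in\mathbf R^n$ one after another, and after each it is told $\boldsymbol a_j\cdot\boldsymbol x_t$. It then predicts, and finally it is shown $y_t$ and all of $\boldsymbol x_t$. Each query and each prediction may depend arbitrarily on everything seen before. Algorithms are deterministic except in Sect. 6.

We assume that $L:[0,1]^2\to[0,\infty)$ is continuous and that $L(y,\widehat y)=0$ exactly when $\widehat y=y$. For $c>0$ put
$$f_{c,y}(x)=\exp(-L(y,x)/c)\in(0,1].$$
Let $\widetilde c_L$ be the infimum of the $c$ for which every $f_{c,y}$ is concave. Let $c_L$ be the infimum of the $c$ such that for all $p,q,\lambda\in[0,1]$ there is a $\widehat y$ with

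$$f_{c,y}(\widehat y)\ge\lambda f_{c,y}(p)+(1-\lambda)f_{c,y}(q)\qquad\text{for all }y.\tag{4}$$

Then $0<c_L\le\widetilde c_L\le\infty$, and by compactness the infima are attained when finite. By induction, (4) extends to mixtures of any finite number of predictions.

The *loss update* with parameter $c$ maintains a probability vector by $v_{t+1,i}\propto v_{t,i}f_{c,y_t}(x_{t,i})$. If we define $\Delta_t(y)=-c\ln\sum_iv_{t,i}f_{c,y}(x_{t,i})$, then telescoping gives

$$\sum_t\Delta_t(y_t)=-c\ln\sum_jv_{1,j}e^{-\mathrm{Loss}_j(S)/c}\le\mathrm{Loss}_i(S)+c\ln\frac1{v_{1,i}}\quad\text{for all }i.\tag{5}$$

The AA ensures $L(y,\widehat y_t)\le\Delta_t(y)$ for all $y$ by using (4) with $c=c_L$. The WAA ensures the same by Jensen's inequality with $c=\widetilde c_L$. With uniform initial weights this yields (1) and (2).

Our algorithm, shown in Fig. 1, runs the AA on top of $m$ copies of the WAA. Merging experts in groups is an old device, which also appears in the proof of Watkins's theorem. The work lies in showing that nothing does better.

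> Split the experts into $m$ nonempty groups of size at most $\lceil n/m\rceil$. Put uniform weights on the groups, and uniform weights within each group.
>
> In each trial:
> 1. For each group $j$, query the weighted average $z_j$ of its members' predictions.
> 2. Predict as the AA does, treating $z_1,\dots,z_m$ as expert predictions and using the group weights.
> 3. Within each group, apply the loss update with parameter $\widetilde c_L$.
> 4. Apply the loss update with parameter $c_L$ to the group weights, using the losses $L(y_t,z_j)$.

**Fig. 1.** The Grouped Average Algorithm

## 3 Basic Loss Bounds

Define
$$V_L(n,m)=\inf_A\sup_S\Big(\mathrm{Loss}_A(S)-\min_i\mathrm{Loss}_i(S)\Big),$$
where $A$ ranges over $m$-query algorithms and $S$ over sequences of all finite lengths. We use the convention $\infty\cdot0=0$.

**Theorem 1.** *For $1\le m\le n$,*
$$\widetilde c_L\ln\frac nm+c_L\ln m\;\le\;V_L(n,m)\;\le\;\widetilde c_L\ln\Big\lceil\frac nm\Big\rceil+c_L\ln m .$$
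*When the upper bound is finite, the Grouped Average Algorithm achieves it.*

The upper bound is immediate. By (1) the algorithm loses at most $c_L\ln m$ more than any group average, and by (2) a group average loses at most $\widetilde c_L\ln\lceil n/m\rceil$ more than any member of the group.

The two bounds agree when $m$ divides $n$, and otherwise differ by at most $\widetilde c_Lm/n$. Thus every doubling of the number of queries is worth the same amount, $(\widetilde c_L-c_L)\ln2$, up to rounding. Adaptive queries and negative coefficients add nothing to this. If $c_L<\widetilde c_L$, then reaching (1) takes all $n$ queries.

**Table 1.** Optimal additional loss when $m$ divides $n$. The constants are from [KW99].

| loss function | $c_L$ | $\widetilde c_L$ | $V_L(n,m)$ |
|---|---|---|---|
| square | $1/2$ | $2$ | $2\ln n-\frac32\ln m$ |
| Hellinger | $2^{-1/2}$ | $1$ | $\ln n-(1-2^{-1/2})\ln m$ |

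The relative entropy loss is unbounded and so falls outside our assumptions. There is no trade-off for it, because the AA and the WAA coincide.

The two constants can also be far apart. Let predictions and outcomes be log odds in $[-B,B]$, and let the loss be the relative entropy between the corresponding probabilities. Then $c_L\le1$, whereas the formula $\widetilde c_L=\sup (L_y')^2/L_y''$ of [KW99], where $L_y=L(y,\cdot)$, gives $\widetilde c_L=e^B-2+e^{-B}$. With $n/2$ queries the additional loss is still exponential in $B$.

The lower bound does need real-valued expert predictions. If they come from a known finite set, one query with generic coefficients reveals the whole instance.

## 4 The Basic Lower Bound Proof

The adversary works in two phases. In the first it hides the disagreement among the experts from the queries, and charges at rate $\widetilde c_L$ until only $m$ experts remain competitive. In the second it charges at rate $c_L$ until only one remains.

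We set up the potentials generally enough to reuse them in Sect. 5. Let $U$ be a compact set of probability vectors, and $\pi$ a probability measure on $U$. A vector $\boldsymbol u\in U$ predicts $\boldsymbol u\cdot\boldsymbol x_t$. In this section $U$ consists of the $n$ unit vectors, which we identify with the experts, and $\pi$ is uniform.

Let $r(\boldsymbol u)$ be the algorithm's loss so far minus that of $\boldsymbol u$, and put
$$P_c=c\ln\int e^{r(\boldsymbol u)/c}\,d\pi(\boldsymbol u)\quad(c>0),\qquad P_0=\max_{\boldsymbol u\in U}r(\boldsymbol u).$$
All these potentials start at $0$. They are nonincreasing in $c$, and $P_0$ is the additional loss. Let $\pi_c$ be the probability measure proportional to $e^{r/c}\pi$. A trial with instance $\boldsymbol x$, prediction $\widehat y$ and outcome $y$ changes $P_c$ by

$$c\ln\frac{\mathrm E_{\boldsymbol u\sim\pi_c}f_{c,y}(\boldsymbol u\cdot\boldsymbol x)}{f_{c,y}(\widehat y)} .\tag{6}$$

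If the numerator exceeds the denominator by $\eta>0$, the increase is at least $c\ln(1+\eta)$, because the denominator is at most $1$.

The first lemma turns concentration of the weights into a difference of potentials.

**Lemma 1.** *Let $0\le c<b$ and $0<\varepsilon<1$. If $\pi_b(B)\ge1-\varepsilon$, then*
$$P_c\ge P_b+(b-c)\ln\frac1{\pi(B)}+b\ln(1-\varepsilon).$$

*Proof.* We have
$$(1-\varepsilon)e^{P_b/b}\le\int_Be^{r/b}\,d\pi\le\pi(B)^{1-c/b}e^{P_c/b}.$$
The second step is Hölder's inequality if $c>0$ and is trivial if $c=0$. Now take logarithms. □

The limit on the number of queries enters through one observation. Fix the past trials and a number $z\in[0,1]$, and let $\mathbf 1=(1,\dots,1)$. Let $\boldsymbol a_1,\dots,\boldsymbol a_m$ be the queries and $\widehat y_z$ the prediction that the algorithm would make on the instance $z\mathbf1$. Put
$$N_z=\{\boldsymbol d\in\mathbf R^n\mid\boldsymbol a_j\cdot\boldsymbol d=0\text{ for all }j\}.$$
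This subspace has codimension at most $m$. By induction over the queries, every instance in $z\mathbf1+N_z$ produces the same queries and answers, and hence the same prediction $\widehat y_z$.

Call a weight vector *$(k,\varepsilon)$-spread* if every set of at most $k$ experts has weight at most $1-\varepsilon$.

**Lemma 2.** *Let $0<b<\widetilde c_L$ and $0<\varepsilon<1$. There is a $\gamma>0$, depending only on $L$, $b$ and $\varepsilon$, such that whenever $\pi_b$ is $(m,\varepsilon)$-spread, some next example increases $P_b$ by at least $\gamma$.*

*Proof.* Choose $y$ such that $f=f_{b,y}$ is not concave. Then $f$ dips below its chord over some interval $[p,q]$. Let $s$ be the slope of this chord, and let $z\in(p,q)$ be a point where the dip has its largest depth $\beta>0$. Then

$$f(x)\ge f(z)+s(x-z)\quad\text{on }[p,q],\text{ with excess }\beta\text{ at }x=p\text{ and }x=q.\tag{7}$$

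The set where $f\ge f(z)+\beta\varepsilon/2$ is compact and does not contain $z$. Hence $L(z,\cdot)\ge\tau$ on this set for some $\tau>0$. If $\widehat y_z$ lies in it, the example $(z\mathbf1,z)$ increases $P_b$ by at least $\tau$.

Otherwise $f(\widehat y_z)<f(z)+\beta\varepsilon/2$. Write $\boldsymbol v=\pi_b$ and consider the polytope
$$Q=(z\mathbf1+N_z)\cap[p,q]^n .$$
Let $\boldsymbol x$ be a vertex of $Q$ that maximizes the linear function $s\,\boldsymbol v\cdot\boldsymbol x$. Since $z\mathbf1\in Q$, we have $s(\boldsymbol v\cdot\boldsymbol x-z)\ge0$.

At most $m$ coordinates of $\boldsymbol x$ lie strictly between $p$ and $q$. If there were more, some nonzero $\boldsymbol d\in N_z$ would be supported on them, and $\boldsymbol x$ could move within $Q$ along both $\boldsymbol d$ and $-\boldsymbol d$. (This counting argument is familiar from discrepancy theory [BF81].) So the experts that predict $p$ or $q$ have total weight at least $\varepsilon$, and (7) gives
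$$\sum_iv_if(x_i)\ge f(z)+\beta\varepsilon\ge f(\widehat y_z)+\beta\varepsilon/2 .$$
The algorithm predicts $\widehat y_z$ on $\boldsymbol x$. By (6), the example $(\boldsymbol x,y)$ increases $P_b$ by at least $b\ln(1+\beta\varepsilon/2)$. □

**Lemma 3.** *Let $0<c<c_L$ and $0<\varepsilon\le1/3$. There is a $\gamma>0$, depending only on $L$, $c$ and $\varepsilon$, such that whenever $\pi_c$ is $(1,\varepsilon)$-spread, some next example increases $P_c$ by at least $\gamma$.*

*Proof.* Consider the continuous function
$$g(\lambda)=\max_{p,q}\min_{\widehat y}\max_y\big(\lambda f_{c,y}(p)+(1-\lambda)f_{c,y}(q)-f_{c,y}(\widehat y)\big).$$
We claim that $g>0$ on $(0,1)$. Suppose that $g(\lambda_0)\le0$ for some $\lambda_0\in(0,1)$. Fix $p$ and $q$, and let $T$ be the set of $\lambda\in[0,1]$ for which (4) has a solution. This set is closed and contains $0$ and $1$. If $\lambda,\lambda'\in T$, then applying $g(\lambda_0)\le0$ to the two solutions shows that $\lambda_0\lambda+(1-\lambda_0)\lambda'\in T$. So $T$ has no gaps and equals $[0,1]$. As $p$ and $q$ were arbitrary, this contradicts $c<c_L$. Hence $g$ has a positive minimum $g_0$ on $[\varepsilon,1-\varepsilon]$.

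Some set of experts has $\pi_c$-weight $\lambda\in[\varepsilon,1-\varepsilon]$. If one expert has weight at least $\varepsilon$, take that expert alone. Otherwise add experts one at a time until their weight reaches $\varepsilon$. Let this set predict $p$ and the others $q$, where $p$ and $q$ attain $g(\lambda)$. Whatever the algorithm predicts, some outcome increases $P_c$ by at least $c\ln(1+g_0)$. □

*Proof of the lower bound in Theorem 1.* Fix $0<c<c_L$, $c<b<\widetilde c_L$ and $0<\varepsilon\le1/3$, and let
$$K=b\ln(n/m)+c\ln m+(b+c)\ln(1-\varepsilon).$$
The adversary stops as soon as $P_0\ge K$.

In the first phase it applies Lemma 2 for as long as $\pi_b$ is $(m,\varepsilon)$-spread. Since $P_0\ge P_b$, this phase is finite. If the adversary has not stopped, the phase ends with $P_b\ge0$ and with a set of at most $m$ experts whose $\pi_b$-weight exceeds $1-\varepsilon$. By Lemma 1,
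$$P_c\ge(b-c)\ln(n/m)+b\ln(1-\varepsilon).$$

In the second phase it applies Lemma 3 for as long as $\pi_c$ is $(1,\varepsilon)$-spread. This phase is also finite, and it only increases $P_c$. If the adversary has still not stopped, one expert now has $\pi_c$-weight above $1-\varepsilon$. Lemma 1, applied to the parameters $0<c$, gives
$$P_0\ge P_c+c\ln n+c\ln(1-\varepsilon)\ge K .$$
Let $\varepsilon\to0$, and then let $b\to\widetilde c_L$ and $c\to c_L$. □

The gains in Lemmas 2 and 3 do not depend on $n$ or $m$. For fixed $b$, $c$ and $\varepsilon$, the adversary therefore needs only $O(\ln n)$ trials.

The proof also covers bounds that favour some experts. Let $\widetilde c_L<\infty$, and suppose that an $m$-query algorithm guarantees $\mathrm{Loss}_A(S)\le\mathrm{Loss}_i(S)+h_i$ for all $S$ and $i$. Start the argument with $r=-h_i$ at expert $i$, and let both phases run to their end. They do end, because $P_0\le0$ throughout. The final $P_0$ is at least $K$ plus the initial $P_b$, and in the limit we get
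$$\sum_ie^{-h_i/\widetilde c_L}\le m^{1-c_L/\widetilde c_L}.$$
For $m=1$ we can thus choose initial weights $v_{1,i}\ge e^{-h_i/\widetilde c_L}$. By (5), the WAA with these weights gives all the same guarantees.

## 5 Bounds Against Convex Combinations

Now let $L$ be the square loss and $U$ the whole probability simplex, and write $\mathrm{Loss}_{\boldsymbol u}(S)=\sum_t(y_t-\boldsymbol u\cdot\boldsymbol x_t)^2$. Let $W(n,m,\ell)$ be the minimax value of $\mathrm{Loss}_A(S)-\min_{\boldsymbol u\in U}\mathrm{Loss}_{\boldsymbol u}(S)$ over $m$-query algorithms and sequences of length $\ell$.

**Theorem 2.** *For fixed $1\le m\le n$, as $\ell\to\infty$,*
$$W(n,m,\ell)=\Big(n-m+\frac{m-1}4+o(1)\Big)\ln\ell .$$

The coefficient equals $\frac12\big((n-m)\widetilde c_L+(m-1)c_L\big)$. Of the $n-1$ degrees of freedom in $\boldsymbol u$, each query after the first moves one from the rate $\widetilde c_L$ to the rate $c_L$.

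*Proof of the upper bound.* We interpolate between clipped ridge regression and the forecaster of [Vov01, AW01]. Rescale predictions and outcomes to $[-1,1]$. This multiplies all losses by $4$ and does not affect what can be queried.

Put $\boldsymbol\xi_t=(x_{t,i}-x_{t,n})_{i<n}$. Then $\boldsymbol u\cdot\boldsymbol x_t=x_{t,n}+\boldsymbol\theta\cdot\boldsymbol\xi_t$, where $\boldsymbol\theta=(u_i)_{i<n}$ has Euclidean norm at most $1$. Define
$$F_t=\min_{\boldsymbol\theta\in\mathbf R^{n-1}}\Big(\|\boldsymbol\theta\|^2+\sum_{j\le t}(y_j-x_{j,n}-\boldsymbol\theta\cdot\boldsymbol\xi_j)^2\Big),\qquad A_t=I+\sum_{j\le t}\boldsymbol\xi_j\boldsymbol\xi_j^{\rm T},$$
and let $\boldsymbol\theta_t$ be the minimizer. In trial $t$ write $\mu=x_{t,n}+\boldsymbol\theta_{t-1}\cdot\boldsymbol\xi_t$ and $\lambda=\boldsymbol\xi_t^{\rm T}A_{t-1}^{-1}\boldsymbol\xi_t$. The standard rank-one update identities are

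$$F_t-F_{t-1}=\frac{(y_t-\mu)^2}{1+\lambda},\qquad\det A_t=(1+\lambda)\det A_{t-1}.\tag{8}$$

Split $\boldsymbol\xi_t=(\boldsymbol\xi',\boldsymbol\xi'')$ into $m-1$ and $n-m$ components, and correspondingly write
$$A_{t-1}=\begin{pmatrix}G&H\\H^{\rm T}&D_{t-1}\end{pmatrix},\qquad\boldsymbol w=\boldsymbol\xi'-HD_{t-1}^{-1}\boldsymbol\xi''.$$
Block inversion gives $\lambda=\lambda'+\lambda''$, where
$$\lambda'=\boldsymbol w^{\rm T}(G-HD_{t-1}^{-1}H^{\rm T})^{-1}\boldsymbol w\ge0,\qquad\lambda''=\boldsymbol\xi''^{\rm T}D_{t-1}^{-1}\boldsymbol\xi''\ge0 .$$
Also $\det D_t=(1+\lambda'')\det D_{t-1}$, with empty determinants equal to $1$.

The algorithm queries $\mu$ and the $m-1$ components of $\boldsymbol w$, and computes $\lambda'$. It predicts $\widehat y(\lambda')$, where $\widehat y(s)$ denotes $\mu/(1+s)$ clipped to $[-1,1]$.

For $s\ge0$ let $h(s)=(y_t-\widehat y(s))^2\le4$. The number $y_t-\mu/(1+s)$ is a convex combination of $y_t-\mu$ and $y_t$ with weights proportional to $1$ and $s$. Clipping does not increase the loss, so

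$$(1+s)h(s)\le(y_t-\mu)^2+s .\tag{9}$$

Hence $(1+\lambda)h(\lambda')\le(y_t-\mu)^2+\lambda+3\lambda''$. Divide by $1+\lambda$, and use $\lambda''\le\lambda$ and $s/(1+s)\le\ln(1+s)$. This gives
$$h(\lambda')\le F_t-F_{t-1}+\ln(1+\lambda)+3\ln(1+\lambda'').$$
The total loss is therefore at most $F_\ell+\ln\det A_\ell+3\ln\det D_\ell$. The diagonal entries of $A_\ell$ are at most $1+4\ell$, and $F_\ell$ exceeds the loss of any $\boldsymbol u\in U$ by at most $1$. By Hadamard's inequality, the additional loss on the original scale is at most
$$\Big(n-m+\frac{m-1}4\Big)\ln(1+4\ell)+\frac14 .\qquad\square$$

*Proof of the lower bound.* We work on $[0,1]$ and use the potentials of Sect. 4, with $\pi$ uniform on the simplex. Fix $0<c<1/2<b<2$. Implied constants may depend on $n$, $b$ and $c$.

We have $f_{c,y}''(x)>0$ exactly when $(y-x)^2>c/2$, and likewise for $b$. So there are $0<\delta<1/2$ and $\beta>0$ such that
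$$f_{b,1}''\ge2\beta\text{ on }[0,2\delta],\qquad f_{c,0}'',\,f_{c,1}''\ge2\beta\text{ on }[\tfrac12-\delta,\tfrac12+\delta].$$
Put $\varepsilon=(\ln\ell)/\sqrt\ell$ and $\eta=\beta\delta^2\varepsilon^2$.

Call a distribution on $U$ *$k$-thick* if $\mathrm E[\boldsymbol u\boldsymbol u^{\rm T}]$ has more than $k$ eigenvalues that are at least $\varepsilon^2$. In that case every subspace of codimension at most $k$ contains a unit vector $\boldsymbol d$ with $\mathrm E(\boldsymbol u\cdot\boldsymbol d)^2\ge\varepsilon^2$.

If the distribution is not $k$-thick, the mean squared distance of $\boldsymbol u$ from the span of the top $k$ eigenvectors is at most $n\varepsilon^2$. By Markov's inequality, the set $B\subseteq U$ of points within $\sqrt{2n}\,\varepsilon$ of that span has probability at least $1/2$. The cone $\{s\boldsymbol u\mid 0\le s\le1,\ \boldsymbol u\in B\}$ has volume $\pi(B)/n!$. It lies in the unit ball and within $\sqrt{2n}\,\varepsilon$ of a $k$-dimensional subspace, so

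$$\pi(B)=O(\varepsilon^{n-k}).\tag{10}$$

The first phase lasts while $\pi_b$ is $m$-thick. Let $\widehat y_\delta$ and $N_\delta$ be as in Sect. 4, and let $f=f_{b,1}$, so that $0\le f'\le4$ on $[0,1]$. Choose a unit vector $\boldsymbol d\in N_\delta$ with $\mathrm E_{\pi_b}(\boldsymbol u\cdot\boldsymbol d)^2\ge\varepsilon^2$, and choose its sign so that $\mathrm E_{\pi_b}\boldsymbol u\cdot\boldsymbol d\ge0$. For $\boldsymbol x=\delta(\mathbf1+\boldsymbol d)\in[0,2\delta]^n$, Taylor's theorem gives
$$\mathrm E_{\pi_b}f(\boldsymbol u\cdot\boldsymbol x)\ge f(\delta)+\eta .$$
If $f(\widehat y_\delta)\le f(\delta)+\eta/2$, the example $(\boldsymbol x,1)$ increases $P_b$ by at least $b\ln(1+\eta/2)$. Otherwise $\widehat y_\delta\ge\delta+\eta/8$, and the example $(\delta\mathbf1,0)$ increases $P_b$ by $\widehat y_\delta^{\,2}-\delta^2\ge\delta\eta/4$.

The second phase lasts while $\pi_c$ is $1$-thick. Choose a unit vector $\boldsymbol d$ orthogonal to $\mathrm E_{\pi_c}\boldsymbol u$ with $\mathrm E_{\pi_c}(\boldsymbol u\cdot\boldsymbol d)^2\ge\varepsilon^2$. Present $\boldsymbol x=\frac12\mathbf1+\delta\boldsymbol d$, and an outcome $y\in\{0,1\}$ at distance at least $1/2$ from the prediction $\widehat y$. Then
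$$\mathrm E_{\pi_c}f_{c,y}(\boldsymbol u\cdot\boldsymbol x)\ge f_{c,y}(1/2)+\eta\ge f_{c,y}(\widehat y)+\eta,$$
so $P_c$ increases by at least $c\ln(1+\eta)$.

Every trial gains $\Omega(\varepsilon^2)$, and $P_0\ge P_c\ge P_b$. If the $\ell$ trials run out before both phases end, then $P_0=\Omega(\ell\varepsilon^2)=\Omega(\ln^2\ell)$, which is more than we need. Otherwise, Lemma 1 and (10), applied at the end of each phase, give
$$P_0\ge\big((b-c)(n-m)+c(n-1)\big)\ln(1/\varepsilon)-O(1).$$
Fill the remaining trials with the example $(\mathbf0,0)$, which cannot decrease $P_0$. Since $\ln(1/\varepsilon)=(\frac12-o(1))\ln\ell$, letting $b\to2$ and $c\to1/2$ completes the proof. □

## 6 Randomized Queries

Both adversaries rely on knowing the subspace $N_z$. We now let the queries be random, with the sequence $S$ fixed in advance. For a convex loss, replacing a random prediction by its mean gives a deterministic $n$-query algorithm that is at least as good. So the best expected bounds we can hope for are those for $m=n$.

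Against convex combinations, two queries attain the leading term.

**Theorem 3.** *For the square loss there is a randomized $2$-query algorithm $A$ such that for all $S$ of length $\ell$,*
$$\mathrm E\,\mathrm{Loss}_A(S)\le\min_{\boldsymbol u\in U}\mathrm{Loss}_{\boldsymbol u}(S)+\frac{n-1}4\ln(1+4\ell)+8n^2 .$$

*Proof.* Use the scale and notation of the upper bound in Sect. 5. Query $\mu$ and $\boldsymbol g\cdot\boldsymbol\xi_t$, where $\boldsymbol g$ is a centred Gaussian vector with covariance $A_{t-1}^{-1}$. Then $\sigma=(\boldsymbol g\cdot\boldsymbol\xi_t)^2$ has mean $\lambda$ and variance $2\lambda^2$. Predict $\widehat y(\sigma)$.

Where no clipping occurs, $|\widehat y'(s)|=|\mu|/(1+s)^2\le1$. So $h$ is $4$-Lipschitz on $[0,\infty)$, and $|\mathrm{Cov}(\sigma,h(\sigma))|\le4\,\mathrm{Var}\,\sigma=8\lambda^2$. Taking expectations in (9) gives
$$(1+\lambda)\,\mathrm Eh(\sigma)\le(y_t-\mu)^2+\lambda+8\lambda^2 .$$
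By the Cauchy–Schwarz inequality and the Sherman–Morrison formula,
$$\frac{\lambda^2}{1+\lambda}\le\|\boldsymbol\xi_t\|^2\,\frac{\boldsymbol\xi_t^{\rm T}A_{t-1}^{-2}\boldsymbol\xi_t}{1+\lambda}\le4(n-1)\big(\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}\big).$$
With (8), the expected total loss is at most $F_\ell+\ln\det A_\ell+32(n-1)^2$. Bound the first two terms as before and divide by $4$. □

Against the best expert we can treat more general losses. Call $L$ *smooth* if $L_y'(z)$ and $L_y''(z)$ are continuous in $(y,z)\in[0,1]^2$, with $L_y''(z)>0$ and $L_y'(y)=0$. The square loss and the log odds loss of Sect. 3 are smooth. The Hellinger loss is not. Using the ratio
$$R(z,p,q)=\frac{L_p'(z)L_q'(z)^2-L_q'(z)L_p'(z)^2}{L_p'(z)L_q''(z)-L_q'(z)L_p''(z)}$$
from [KW99], define the local constant $c_L(z)=\sup_{p<z<q}R(z,p,q)$, with $c_L(0)=c_L(1)=0$.

Call $L$ *nondegenerate* if $c_L(z)\le c_L-\gamma\,\mathrm{dist}(z,Z)^2$ for some $\gamma>0$ and some finite nonempty $Z\subset[0,1]$. The square loss is nondegenerate, because $R(z,p,q)=2(z-p)(q-z)$ and hence $c_L(z)=\frac12-2(z-\frac12)^2$.

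**Theorem 4.** *Let $L$ be smooth. There are constants $m_0$ and $C$, depending only on $L$, with the following property. For $m\ge m_0$, let $c=c_L$ if $L$ is nondegenerate and $c=c_L+C/m$ otherwise. Then for every $n$ there is a randomized $m$-query algorithm $A$ such that for all $S$,*
$$\mathrm E\,\mathrm{Loss}_A(S)\le\min_i\mathrm{Loss}_i(S)+c\ln n .$$
*Moreover, with probability at least $1-\delta$, the additional loss is at most $c\ln n+\ln(1/\delta)$ on all initial segments of $S$ simultaneously.*

We average after a change of variable. For binary outcomes, such link functions were used to turn mixability into exp-concavity by van Erven [vE12] and Kamalaruban et al. [KWZ15]. We need the following local version for continuous outcomes, which is proved in Appendix A.

**Lemma 4.** *Let $L$ be smooth. Then $c_L(z)\le c_L$ for all $z$. If $\rho$ is positive and continuous on $[0,1]$ and $\rho(z)\ge c_L(z)$, there is a twice continuously differentiable $\phi$ with $\phi'>0$ such that $\kappa=\phi''/\phi'$ satisfies*

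$$L_y''(z)-\kappa(z)L_y'(z)\ge L_y'(z)^2/\rho(z)\qquad\text{for all }y,z.\tag{11}$$

*Proof of Theorem 4.* In the nondegenerate case take $\rho(z)=c_L-\gamma\,\mathrm{dist}(z,Z)^2$, decreasing $\gamma$ if necessary so that $\rho>0$. Otherwise take $\rho\equiv c_L$. Let $\phi$ come from Lemma 4. We choose $m_0$ large enough that $c\le2c_L$. The constants $\beta_j$ and $C_j$ below are then positive and depend only on $L$.

The algorithm maintains $\boldsymbol v_t$ by the loss update with parameter $c$, starting from uniform weights. It queries $\mu=\boldsymbol v_t\cdot\boldsymbol x_t$ and the predictions $X_1,\dots,X_{m-1}$ of experts drawn independently from $\boldsymbol v_t$. It computes
$$\widehat w=\frac1{m-1}\sum_j\big(\phi(X_j)-\phi'(\mu)(X_j-\mu)\big),$$
clips this to $[\phi(0),\phi(1)]$, and applies $\phi^{-1}$ to obtain $\widehat y_t$.

Write $X=X_1$, $\bar w=\mathrm E\phi(X)$, $\bar z=\phi^{-1}(\bar w)$ and $M=\mathrm E(X-\mu)^4$. We show that sampling costs $O(M/m)$ compared with predicting $\bar z$, and that $\bar z$ leaves a slack proportional to $M$.

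*The cost of sampling.* The estimate $\widehat w$ has mean $\bar w$. Each summand differs from the constant $\phi(\mu)$ by at most $C_1(X_j-\mu)^2$, so $\mathrm{Var}\,\widehat w\le C_1^2M/(m-1)$.

Let $J_y(w)=\exp L(y,\phi^{-1}(w))$, extended beyond $[\phi(0),\phi(1)]$ along its tangents at the end points. Since $L_y'(0)\le0\le L_y'(1)$, clipping the argument does not increase $J_y$. Also $J_y\ge1$, and $J_y'$ is Lipschitz uniformly in $y$. Taylor's theorem gives

$$\mathrm Ee^{L(y,\widehat y_t)}\le J_y(\bar w)+\frac{C_2M}{m-1}\le\exp\Big(L(y,\bar z)+\frac{C_2M}{m-1}\Big).\tag{12}$$

*The slack.* Let $g_y=f_{c,y}\circ\phi^{-1}$. The left side of (11) is continuous, and it is positive whether or not $L_y'(z)=0$. It is therefore bounded away from zero. By (11), $L_y'(z)^2/c$ is at most $\rho(z)/c$ times this left side, so
$$g_y''(\phi(z))=-\frac{f_{c,y}(z)}{c\,\phi'(z)^2}\Big(L_y''(z)-\kappa(z)L_y'(z)-\frac{L_y'(z)^2}c\Big)\le-\beta_1\,(c-\rho(z)).$$
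Expand $g_y$ around $\bar w$ with the integral form of the remainder. The linear term has mean zero and $\phi'$ is bounded away from zero, so
$$g_y(\bar w)-\mathrm Eg_y(\phi(X))\ge\beta_2\,\mathrm E\int_{\bar z}^X(X-z)(c-\rho(z))\,dz .$$

Put $d=|X-\bar z|\le1$. If $\rho\equiv c_L$, the integral is $(c-c_L)d^2/2\ge(c-c_L)d^4/2$. In the nondegenerate case, consider the half of the interval of integration nearer to $\bar z$. On it $|X-z|\ge d/2$, and a subset of length at least $d/4$ is at distance at least $d/(8|Z|)$ from $Z$. So the integral is at least $\gamma d^4/(512|Z|^2)$.

Let $\alpha=1$ in the nondegenerate case and $\alpha=c-c_L$ otherwise. We have $M\le16\,\mathrm E(X-\bar z)^4$, and the logarithm has slope at least $1$ on $(0,1]$. Therefore

$$\Delta_t(y)-L(y,\bar z)=c\ln\frac{g_y(\bar w)}{\mathrm Eg_y(\phi(X))}\ge\beta_3\,\alpha M .\tag{13}$$

Choose $C$ and then $m_0$ so that $\beta_3\alpha\ge C_2/(m-1)$. By (12) and (13), $\mathrm E\exp(L(y,\widehat y_t)-\Delta_t(y))\le1$ for every $y$. Hence $\exp\sum_{j\le t}\big(L(y_j,\widehat y_j)-\Delta_j(y_j)\big)$ is a nonnegative supermartingale starting at $1$. Together with (5), Jensen's inequality gives the first claim and Ville's maximal inequality gives the second. □

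We have not determined the least number of random queries that gives exactly $\frac12\ln n$ for the square loss.

## 7 Multi-dimensional Predictions

Let predictions and outcomes lie in a compact convex set $Y\subset\mathbf R^k$ with more than one point. Let $L$ be nonnegative and continuous on $Y^2$ and vanish exactly on the diagonal. A query $\boldsymbol a\in\mathbf R^n$ now returns the vector $\sum_ia_i\boldsymbol x_{t,i}$, so the multi-dimensional WAA of [KW99] is again a one-query algorithm. Define $c_L$ and $\widetilde c_L$ as in Sect. 2.

Theorem 1 holds unchanged. Only Lemma 2 used the fact that predictions are numbers. A function that is not concave on $Y$ dips below its chord on some segment $[\boldsymbol p,\boldsymbol q]$. Choose $\boldsymbol z$ on this segment as before, and keep the experts on the segment by setting $\boldsymbol x_i=\boldsymbol z+d_i(\boldsymbol q-\boldsymbol p)$. The answer to the query $\boldsymbol a$ is then
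$$(\boldsymbol a\cdot\mathbf1)\,\boldsymbol z+(\boldsymbol a\cdot\boldsymbol d)(\boldsymbol q-\boldsymbol p).$$
Each query still imposes only one linear constraint on $\boldsymbol d$, and the rest of the proof is the same.

As an example, take the squared Euclidean distance on a ball of radius $R$. For two predictions $\boldsymbol p$ and $\boldsymbol q$, the displacement of the outcome orthogonal to the line through them contributes a common factor to $f_{c,\boldsymbol y}$ along that line. The ball projects to an interval of length $2R$ on the line, and in one dimension a solution of (4) can be taken between the two predictions. So the constants are at most those of an interval of length $2R$, and restricting to a diameter shows equality. Thus $\widetilde c_L=8R^2$ and $c_L=2R^2$, and when $m$ divides $n$,
$$V_L(n,m)=8R^2\ln(n/m)+2R^2\ln m .$$
In particular, the bound $8R^2\ln n$ of [KW99] is optimal for one query in every dimension.

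## A Construction of the Link Function

We prove Lemma 4. Smoothness implies that $L_y'(z)$ has the sign of $z-y$. For a given $z$ and a number $\rho>0$, put $\theta_y=L_y''(z)-L_y'(z)^2/\rho$. For $p<z<q$, clearing denominators shows that

$$R(z,p,q)\le\rho\quad\Longleftrightarrow\quad\frac{\theta_q}{L_q'(z)}\le\frac{\theta_p}{L_p'(z)} .\tag{14}$$

For the first claim, fix $p<z<q$, take $\rho=c_L$, and write $f_y=f_{c_L,y}$. Let $\widehat y_s$ solve (4) for the predictions $z\pm s$ with equal weights. As $s\to0$, for each $y$ we have
$$f_y(\widehat y_s)-f_y(z)\ge f_y''(z)s^2/2+o(s^2).$$
Taking $y=z$ shows that $\widehat y_s\to z$. Since $f_p'(z)<0<f_q'(z)$, taking $y=p$ and $y=q$ then shows that $\widehat y_s-z=O(s^2)$. Any limit point $\kappa$ of $2(\widehat y_s-z)/s^2$ satisfies $\kappa f_y'(z)\ge f_y''(z)$, which is the same as $\kappa L_y'(z)\le\theta_y$. So $\kappa$ lies between the two ratios in (14), and $R(z,p,q)\le c_L$.

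For the second claim, take $\rho=\rho(z)$ in the definition of $\theta_y$. We need a continuous function $\kappa$ with $\kappa(z)L_y'(z)\le\theta_y$ for all $y$ and $z$. Define
$$\chi(y,z)=\begin{cases}\theta_y/L_y'(z)&\text{if }\theta_y<0,\\0&\text{otherwise,}\end{cases}\qquad\kappa(z)=\min_y\chi(y,z)+\max_y\chi(y,z).$$
Since $\theta_y>0$ near the zeros of $L_y'(z)$, the function $\chi$ is continuous on $[0,1]^2$. Hence $\kappa$ is continuous.

Fix $z$. The constraint for $y=z$ holds trivially. If no $\theta_y$ is negative, then $\kappa(z)=0$ satisfies all the constraints. Suppose that $\theta_p<0$ for some $p<z$. By (14), $\theta_q>0$ for all $q>z$, so $\max_y\chi(y,z)=0$ and
$$\kappa(z)=\min_{p<z}\theta_p/L_p'(z).$$
This satisfies the constraints for $y<z$ by construction, and those for $y>z$ by (14). The case where $\theta_q<0$ for some $q>z$ is symmetric. Finally, put $\phi(x)=\int_0^x\exp\big(\int_0^s\kappa(z)\,dz\big)\,ds$. □
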